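# Almost Sure Convergence of Block Steepest Descent for Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Block steepest descent computes a rank-$r$ approximation of a matrix by repeatedly selecting the best $r$-dimensional subspace in the span of the current subspace and its gradient. We prove that, from a random start, it converges to the optimum with probability one. This holds for every real or complex matrix with distinct nonzero singular values and every $r$ below its rank. The Fubini-Study distance to the optimum can increase along this iteration. The proof rests instead on an identity between the Fubini-Study distances of successive iterates, which forces the search spaces into a cycle of period two.**

## I. Introduction

The best rank-$r$ approximation of a matrix is determined by its $r$ leading singular vectors [1]. Pitaval, Dai and Tirkkonen [2] showed that a gradient search on the Grassmann manifold finds their span almost surely, provided that its steps are infinitesimal. In this paper, we ask whether the same holds for steepest descent with the optimal matrix-valued step. The answer is positive whenever the nonzero singular values are distinct.

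The optimal step is a Rayleigh–Ritz projection onto the span of the iterate and its gradient. The resulting method is known as block steepest descent [3]. It has no step size to tune, and it coincides with the block Lanczos method restarted after two blocks. Earlier convergence results fall into three groups.

Rank One: Steepest descent reaches the leading eigenvector from every start that is not orthogonal to it [4], [5]. Sorensen [6] proved global convergence of the restarted Lanczos method generated by a single vector. These proofs follow one scalar component of the iterate under a polynomial filter.

Controlled Steps: Gradient descent with a small constant step avoids strict saddle points almost surely [7], and so does a modified backtracking search [8]. Rates for Grassmannian gradient descent with suitably small scalar steps are given in [9]. These results do not cover the Rayleigh–Ritz step, which does not extend smoothly to stationary points and can collapse an open set onto a set of lower dimension.

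Optimal Steps in Higher Rank: Simultaneous gradient iterations were studied in 1980 by Longsine and McCormick [10]. As recalled in [2], their convergence proof covers rank one, while in higher rank the remaining dimensions are only shown to approach some eigenvalues. Sharp and cluster-robust estimates are now available [11], [12]. They bound the progress of Ritz values once their positions in the spectrum are given, and do not exclude stalling at unwanted eigenvalues.

Here we prove that, for distinct nonzero singular values, stalling has probability zero in every rank. To our knowledge, this is the first almost sure global convergence theorem for block steepest descent beyond rank one. The criterion of [2] and [5] cannot give it: already in rank two, a start with no direction orthogonal to the optimum can land on a saddle point.

The proof has three parts. First, a Fubini-Study identity shows that the even and odd search spaces converge separately. This is a block, eigenvalue version of the zigzag phenomenon found for linear systems by Akaike [13] and Forsythe [14], whose monotonicity argument the identity generalizes. Second, every such cycle above a saddle point is unstable. Third, a dimension count shows that the iteration cannot steer a set of positive measure into the few states attracted by unstable cycles.

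## II. Preliminaries on Manifolds

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\beta=\dim_{\mathbb R}\mathbb F$. The Stiefel manifold $\mathcal V_{n,r}$ consists of the $n\times r$ matrices over $\mathbb F$ with orthonormal columns. The Grassmann manifold $\mathcal G_{n,r}$ of $r$-planes has real dimension $\beta r(n-r)$. We write $[X]$ for the span of $X$ and $[X,W]$ for the joint span of $X$ and $W$. The **Fubini-Study distance**

$$d_{\rm FS}(X,Y)=\arccos|\det X^HY| \tag{1}$$

is a metric on $\mathcal G_{n,r}$ that dominates the largest principal angle.

A *null* set is a set of measure zero. We use three standard facts.

- A smooth map between manifolds of equal dimension sends null sets to null sets. Its whole image is null if the source has smaller dimension.
- If a smooth map is a submersion outside a null set, preimages of null sets are null.
- The zero set of a real analytic function is null or contains an open set.

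Given a Hermitian matrix $M$, let $\mathcal H_{j,b}$ be the set of pairs $([X],[W])\in\mathcal G_{n,j}\times\mathcal G_{n,b}$ such that

$$X^HW=0,\qquad M[X]\subset[X,W], \tag{2}$$

and $[X]$ contains no eigenvector of $M$. These are open subsets of Hessenberg varieties [15]. The following is proved in Appendix A.

**Lemma 1.** *For $j,b\ge1$, the set $\mathcal H_{j,b}$ is empty or a real analytic manifold of dimension $\beta b(n-b)$. The projection $([X],[W])\mapsto[W]$ is a local diffeomorphism outside a null set.*

## III. Steepest Descent Procedure for Low-Rank Matrix Approximation

### A. Low-rank Matrix Approximation

Let $A\in\mathbb F^{n\times p}$ have rank $\rho$, let $1\le r<\rho$, and put $M=AA^H$. The problem is to minimize over $\mathcal G_{n,r}$

$$f(U)=\|A-UU^HA\|_F^2=\operatorname{Tr}M-\operatorname{Tr}U^HMU. \tag{3}$$

Up to a constant factor, the negative gradient is the residual $(I-UU^H)MU$. The stationary points are thus the invariant subspaces of $M$. The *Ritz values* and *Ritz vectors* of a subspace are the eigenvalues and eigenvectors of the compression of $M$ to it.

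### B. Global Minimizer on the Grassmann Manifold

From now on, the nonzero singular values of $A$ are assumed distinct. The eigenvalues of $M$ are then

$$\lambda_1>\dots>\lambda_\rho>0=\lambda_{\rho+1}=\dots=\lambda_n,$$

where the zero eigenvalue may be absent or have any multiplicity. With $v_j$ the eigenvector for $\lambda_j$, the unique minimizer is $[U_{\rm opt}]=[v_1,\dots,v_r]$.

### C. Steepest Descent Procedure

**Block steepest descent:**

- Given $U_k\in\mathcal V_{n,r}$, compute an orthonormal basis $W_k$ of the range of $(I-U_kU_k^H)MU_k$. Stop if this range is zero.
- Let $[U_{k+1}]$ minimize $f$ among the $r$-planes in $[U_k,W_k]$. Its columns are Ritz vectors of $[U_k,W_k]$ for the $r$ largest Ritz values.
- Repeat.

A *run* is any sequence so obtained, with ties broken arbitrarily. Its *state* at time $k$ is $([U_k],[W_k])$, and $b_k\le r$ is the number of columns of $W_k$. By interlacing, each Ritz value of $[U_k]$ is nondecreasing in $k$. We have

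$$MU_k=U_k\Theta_k+W_kB_k, \tag{4}$$

where $B_k$ has rank $b_k$. The residual of $U_{k+1}$ is orthogonal to $[U_k,W_k]$, so

$$W_{k+1}B_{k+1}=(I-U_kU_k^H-W_kW_k^H)MW_k\,W_k^HU_{k+1}.$$

Hence $b_{k+1}\le b_k$. In an infinite run, $b_k$ eventually equals a constant $b\ge1$, and from then on

$$MW_k=U_kB_k^H+W_kS_k+W_{k+1}\Gamma_k,\qquad B_{k+1}=\Gamma_kW_k^HU_{k+1}, \tag{5}$$

with $S_k$ Hermitian and $\Gamma_k$ invertible.

## IV. Convergence Result

**Theorem 1.** *Let $A$ be a real or complex matrix with distinct nonzero singular values, and let $1\le r<\operatorname{rank}A$. Draw $U_0$ uniformly from $\mathcal V_{n,r}$. With probability one, every run of block steepest descent from $U_0$ stops at $[U_{\rm opt}]$ or converges to it. In the second case, the $j$-th Ritz vector $u_{j,k}$ of $[U_k]$ satisfies*

$$\limsup_{k\to\infty}\big(\sin\angle(u_{j,k},v_j)\big)^{1/k}\le\frac{\lambda_{r+1}-\lambda_n}{2\lambda_j-\lambda_{r+1}-\lambda_n},\qquad j=1,\dots,r. \tag{6}$$

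*Proof:* Call $(U_*,W_{\rm e},W_{\rm o})\in\mathcal V_{n,r}\times\mathcal V_{n,b}\times\mathcal V_{n,b}$ a *cycle* if it extends to a unitary matrix $(U_*\ W_{\rm e}\ W_{\rm o}\ Z)$ in whose basis

$$M=\operatorname{diag}(\Theta,T,\Lambda),\qquad T=\begin{pmatrix}S_{\rm e}&\Gamma^H\\ \Gamma&S_{\rm o}\end{pmatrix}, \tag{7}$$

with $\Theta\succ0$ and $\Gamma$ invertible. We take $\Theta$ and $\Lambda$ diagonal, and write $\theta_*$ for the smallest eigenvalue of $\Theta$. A run *converges to the cycle* if

$$[U_k]\to[U_*],\qquad [W_{2k}]\to[W_{\rm e}],\qquad [W_{2k+1}]\to[W_{\rm o}].$$

Let $Y_k$ be an orthonormal basis of the complement of $[U_{k+1}]$ in $[U_k,W_k]$, so that it spans the discarded Ritz vectors. Once $b_k$ is constant, the key identity is

$$|\det\Gamma_{k+1}|\cos d_{\rm FS}(Y_k,W_{k+2})=|\det\Gamma_k|\cos d_{\rm FS}(U_k,U_{k+1}). \tag{8}$$

Appendix B proves it and deduces the next lemma, which needs no randomness.

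**Lemma 2.** *Every infinite run with $U_0^HMU_0\succ0$ converges to a cycle, and this cycle satisfies $S_{\rm e},S_{\rm o}\preceq\theta_*I$.*

The stability of a cycle is governed by the matrix polynomial

$$\Pi(z)=\Gamma^{-H}(zI-S_{\rm e})\,\Gamma^{-1}(zI-S_{\rm o}). \tag{9}$$

We call the cycle *unstable* if one of the following holds:

- for some eigenvalue $\theta$ of $\Theta$, the matrix $\Pi(\theta)$ has an eigenvalue of modulus less than one;
- for some eigenvalue $\lambda$ of $\Lambda$, the matrix $\Pi(\lambda)$ has an eigenvalue of modulus greater than one.

The next three lemmas are proved in Appendices C, D and E.

**Lemma 3.** *A cycle with $S_{\rm e},S_{\rm o}\preceq\theta_*I$ and $[U_*]\ne[U_{\rm opt}]$ is unstable.*

**Lemma 4.** *There are null sets $\mathcal Z_b\subset\mathcal H_{r,b}$, $1\le b\le r$, with the following property. Every run that has its states in $\bigcup_b\mathcal H_{r,b}$ and converges to an unstable cycle visits one of them.*

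**Lemma 5.** *Let $\mathcal Z_b\subset\mathcal H_{r,b}$, $1\le b\le r$, be any null sets. For almost every $U_0$, every run either stops at $[U_{\rm opt}]$, or is infinite and has its state in $\mathcal H_{r,b_k}\setminus\mathcal Z_{b_k}$ for all $k$.*

Apply Lemma 5 to the sets of Lemma 4. Almost surely, a run that does not stop at the optimum is infinite and avoids these sets. Also $U_0^HMU_0\succ0$, because $[U_0]$ contains no eigenvector. By Lemma 2 the run converges to a cycle, and by Lemma 4 this cycle is not unstable. Lemma 3 gives $[U_*]=[U_{\rm opt}]$. The rate (6) is derived in Appendix F. ∎

## V. Discussions

### A. Distance to the Optimum

The gradient flow succeeds whenever $d_{\rm FS}(U_0,U_{\rm opt})<\pi/2$ [2]. This condition does not suffice for the optimal step. Take $M=\operatorname{diag}(5,4,3,2,1)$, $r=2$, and

$$[U_0]=[e_1+e_3,\ x],\qquad x=\epsilon e_2+e_4+e_5 .$$

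For $\epsilon\neq0$ the distance to the optimum is less than $\pi/2$. The search takes place in $[e_1,e_3]\oplus[x,Mx]$. For small $\epsilon$, the second summand has Ritz values near $2$ and $1$, so the run stops at the saddle point $[e_1,e_3]$.

The first step is continuous near this start. The distance to the optimum therefore increases on an open set of starts, and cannot serve as a Lyapunov function.

### B. Limiting Search Spaces

The proof excludes all unstable cycles, including those above the optimum. Suppose that $z\in\{\lambda_{r+1},\lambda_n\}$ is not an eigenvalue of $T$ in a cycle above the optimum. Then $z$ is an eigenvalue of $\Lambda$ and $zI-T$ is definite. Taking a Schur complement shows that all eigenvalues of $\Pi(z)$ exceed one, so the cycle is unstable.

Hence, almost surely, the limit space $[W_{\rm e},W_{\rm o}]$ of an infinite run contains eigenvectors for both $\lambda_{r+1}$ and $\lambda_n$. This parallels Akaike's description of the limiting directions [13].

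### C. Comments on the Assumptions

The iteration is unchanged by a shift of $M$. Theorem 1 thus applies to the $r$ largest eigenvalues of any Hermitian matrix with simple spectrum, however tightly they are clustered.

Repeated nonzero singular values are not covered. In that case the stationary points are not isolated, and our lower bound on $|\det\Gamma_k|$ does not follow. We also do not treat preconditioning or longer Krylov spaces, and we do not bound the number of steps before the rate (6) sets in.

## VI. Conclusion

For matrices with distinct nonzero singular values, block steepest descent has been shown to find the best low-rank approximation from almost every start. The global convergence known for infinitesimal steps therefore holds, in every rank, for the optimal step as well.

## Appendix

### A. Proof of Lemma 1

Complete a pair in $\mathcal H_{j,b}$ to a unitary matrix $(X\ W\ R)$, where $R$ has $\ell=n-j-b$ columns. Condition (2) reads $R^HMX=0$, and the absence of eigenvectors in $[X]$ is an open condition.

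Multiplying the frame by $e^{t\Omega}$, with $\Omega$ skew-Hermitian, changes $M$ in that frame at the rate $M\Omega-\Omega M$. A Hermitian matrix is orthogonal to all these commutators exactly when it commutes with $M$.

*Dimension.* We claim that $(X\ W\ R)\mapsto(X^HMX,\ R^HMX)$ is a submersion at our point. Otherwise some nonzero

$$H=XDX^H+RCX^H+XC^HR^H,\qquad D=D^H,$$

commutes with $M$. Since $HW=0$ and $M[R]\subset[W,R]$, we have $MH[R]=HM[R]\subset H[R]$. So $H[R]$ is an invariant subspace inside $[X]$. It must be zero, and $C=0$. The range of $H$ is then an invariant subspace inside $[X]$, so $H=0$, a contradiction.

Thus $R^HMX=0$ imposes $\beta j\ell$ independent conditions on a flag manifold of dimension $\beta(jb+b\ell+j\ell)$. This leaves dimension $\beta b(n-b)$. The submersion also shows that, almost everywhere on $\mathcal H_{j,b}$, the eigenvalues of $X^HMX$ are simple and lie outside the spectrum of $M$.

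*Projection.* A tangent vector that fixes $[W]$ is given by an $\ell\times j$ matrix $E$ with $(R^HMR)E=E(X^HMX)$. So the projection is a local diffeomorphism wherever $X^HMX$ and $R^HMR$ have no common eigenvalue. Their resultant is analytic, and it suffices to exclude that it vanishes on an open set.

Suppose that it does. On a smaller open set, all multiplicities are constant, and one branch $\mu$ of eigenvalues is common to the two matrices and avoids the spectrum of $M$. Let $x\in[X]$ and $y\in[R]$ be unit Ritz vectors for $\mu$. By first-order perturbation,

$$x^H(M\Omega-\Omega M)x=y^H(M\Omega-\Omega M)y\quad\text{whenever}\quad R^H(M\Omega-\Omega M)X=0.$$

Hence $H=xx^H-yy^H+RCX^H+XC^HR^H$ commutes with $M$ for some $C$. Its range is spanned by eigenvectors $v$ of $M$ orthogonal to $[W]$. Since $Mx-\mu x\in[W]$ and $\mu$ is not an eigenvalue of $M$, each such $v$ is orthogonal to $x$. Then $Hx=0$, which contradicts $x^HHx=1$. ∎

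### B. Proof of Lemma 2

Constants may depend on the run, and $k$ is taken large.

*1) Convergence of the iterates.* The gradient geodesic from $[U_k]$ stays in $[U_k,W_k]$, and $f$ has bounded Hessian. Therefore

$$f(U_k)-f(U_{k+1})\ge c\|B_k\|^2, \tag{10}$$

and $B_k\to0$. The Ritz values increase to positive limits. Every accumulation point is an invariant subspace having these limits as eigenvalues. Positive eigenvalues are simple, so there is only one such subspace $[U_*]$.

For the same reason, $M$ has disjoint spectra on $[U_*]$ and on its complement, so the Hessian of $f$ at $[U_*]$ is nonsingular. It follows that

$$d_{\rm FS}(U_k,U_*)=O(\|B_k\|),\qquad 0\le f(U_k)-f(U_*)=O(\|B_k\|^2).$$

Together with (10), this shows that $\|B_k\|$ and $d_{\rm FS}(U_k,U_*)$ tend to zero geometrically.

*2) The identity (8).* We have $Y_k\perp[U_{k+1},W_{k+1}]$ and $W_{k+1}^HMU_k=0$. Evaluating $Y_k^HMW_{k+1}$ by (5) at the times $k+1$ and $k$ gives

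$$Y_k^HW_{k+2}\,\Gamma_{k+1}=Y_k^HW_k\,\Gamma_k^H .$$

The two diagonal blocks of the unitary matrix $(U_{k+1}\ Y_k)^H(U_k\ W_k)$ have determinants of equal modulus. Hence $d_{\rm FS}(Y_k,W_k)=d_{\rm FS}(U_k,U_{k+1})$, and (8) follows by taking determinants.

By step 1, the tail product of the factors $\cos d_{\rm FS}(U_k,U_{k+1})$ is positive. Also $\|\Gamma_k\|\le\|M\|$. Multiplying the identities (8) shows that $|\det\Gamma_k|$ is bounded away from zero, and that the tail product of the factors $\cos d_{\rm FS}(Y_k,W_{k+2})$ is positive. By the triangle inequality,

$$\sum_k d_{\rm FS}(W_k,W_{k+2})^2<\infty. \tag{11}$$

*3) Convergence of the coefficients.* Choose the bases successively so that $W_k^HW_{k+2}$ is Hermitian positive definite. Put

$$\Delta_k=W_{k+2}-W_k,\qquad \delta_k=\|\Delta_k\|+\|\Delta_{k+1}\|+\|B_k\|^{1/2}+\|B_{k+1}\|^{1/2}.$$

Then $\sum\delta_k^2<\infty$. Write $\doteq$ for equality up to $O(\delta_k^2)$. The choice of bases and the orthogonality of consecutive $W_k$ give

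$$W_k^H\Delta_k=-W_{k+2}^H\Delta_k=-\tfrac12\Delta_k^H\Delta_k,\qquad W_{k+1}^H\Delta_k=0,\qquad W_k^H\Delta_{k+1}=-\Delta_k^H\Delta_{k+1}.$$

By (5), $\Gamma_{k+1}-\Gamma_k^H=\Delta_k^HMW_{k+1}\doteq0$.

From here on let $k$ be even, and set

$$Q_k=(W_k\ W_{k+1}),\qquad T_k=Q_k^HMQ_k=\begin{pmatrix}S_k&\Gamma_k^H\\ \Gamma_k&S_{k+1}\end{pmatrix}.$$

The relations above and (5) give

$$Q_k^H(Q_{k+2}-Q_k)\doteq0,\qquad MQ_k-Q_kT_k=O(\delta_k). \tag{12}$$

Consequently $T_{k+2}\doteq T_k$. So $T_k$ converges to a matrix $T\succeq0$ of the form in (7), with $\Gamma$ invertible.

*4) Convergence of the search spaces.* Let $\lambda$ be an eigenvalue of $T$. By (12) it is an eigenvalue of $M$, and we write $P$ for its spectral projector. Let $F_k$ be an orthonormal basis of the invariant subspace of $T_k$ for the eigenvalues tending to $\lambda$. Choose it as a smooth function of $T_k$, so that $F_{k+2}\doteq F_k$ and $F_k\to F$.

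Put $V_k=Q_kF_k$. Since $Q_k$ is the sum over $\lambda$ of the matrices $V_kF_k^H$, it suffices to show that $V_k$ converges. By (12) and spectral separation, $(I-P)V_k=O(\delta_k)$. Hence $V_k^H(M-\lambda I)V_k\doteq0$, that is, $T_kF_k\doteq\lambda F_k$.

If $\lambda>0$, then $P$ has rank one and $P=V_kV_k^H+O(\delta_k)$. By (12), $P(V_{k+2}-V_k)\doteq0$, so $V_k$ converges.

If $\lambda=0$, split $F_k$ into upper and lower halves $F_k'$ and $F_k''$. Then

$$S_kF_k'\doteq-\Gamma_k^HF_k'',\qquad \Gamma_kF_k'\doteq-S_{k+1}F_k''.$$

Applying $P$ to (5) gives $PW_iS_i\doteq-PW_{i+1}\Gamma_i$ for $i=k,k+1$. Therefore

$$\begin{aligned}PW_kS_kF_k'&\doteq-PW_{k+1}\Gamma_kF_k'\doteq PW_{k+1}S_{k+1}F_k''\\&\doteq-PW_{k+2}\Gamma_k^HF_k''\doteq PW_{k+2}S_{k+2}F_{k+2}' .\end{aligned}$$

So $PW_kS_kF_k'$ converges. Since $PQ_kT_k\to0$, we have $PW_k=V_kF'^H+o(1)$. It follows that $V_kF'^HS_{\rm e}F'$ converges.

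The factor $F'^HS_{\rm e}F'$ is invertible. Indeed, if it annihilates $y$, then $T\succeq0$ forces $S_{\rm e}F'y=0$ and $\Gamma F'y=0$. Thus $F'y=0$. Now $TFy=0$ gives $\Gamma^HF''y=0$, so $y=0$. Hence $V_k$ converges in this case too.

By (12), the limit $(W_{\rm e}\ W_{\rm o})$ of $Q_k$ spans an invariant subspace orthogonal to $[U_*]$, so we have a cycle. Finally, discarded Ritz values do not exceed kept ones. Thus $Y_k^HMY_k\preceq\theta_*I$ for every $k$, and $d_{\rm FS}(Y_k,W_k)\to0$ gives $S_{\rm e},S_{\rm o}\preceq\theta_*I$. ∎

### C. Proof of Lemma 3

For $z\ge\theta_*$, the eigenvalues of $\Pi(z)$ are the squared singular values of

$$(zI-S_{\rm e})^{1/2}\,\Gamma^{-1}(zI-S_{\rm o})^{1/2}.$$

The smallest of them, $\pi(z)$, is strictly increasing. Indeed, for $z'>z$ and $S\in\{S_{\rm e},S_{\rm o}\}$, the matrix $z'I-S$ is positive definite and dominates $(1+\epsilon)(zI-S)$ for some $\epsilon>0$.

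If $\pi(\theta_*)<1$, the cycle is unstable. Suppose instead that $\pi(\theta_*)\ge1$. Since $[U_*]$ is not optimal, $T$ or $\Lambda$ has an eigenvalue $\lambda>\theta_*$, and $\pi(\lambda)>1$.

An eigenvector $(x;y)$ of $T$ for $\lambda$ would satisfy

$$(\lambda I-S_{\rm e})x=\Gamma^Hy,\qquad(\lambda I-S_{\rm o})y=\Gamma x.$$

This would give $y\ne0$ and $\Pi(\lambda)y=y$, contrary to $\pi(\lambda)>1$. So $\lambda$ is an eigenvalue of $\Lambda$, and the cycle is again unstable. ∎

### D. Proof of Lemma 4

Fix an unstable cycle. We linearize the equations relating consecutive states, rather than the step itself, which may be singular.

*1) Coordinates.* Represent pairs near $([U_*],[W_{\rm e}])$ by the orthonormal bases with $U_*^HU\succ0$ and $W_{\rm e}^HW\succ0$. Put

$$a=W_{\rm o}^HU,\qquad c=W_{\rm o}^HW,\qquad e=Z^HW.$$

Condition (2) amounts to $U^HW=0$ and $(W_{\rm o}\ Z)^H(I-UU^H-WW^H)MU=0$. To first order these read

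$$U_*^HW=-(W_{\rm e}^HU)^H,\qquad \Gamma W_{\rm e}^HU=a\Theta-S_{\rm o}a,\qquad \Lambda Z^HU=Z^HU\Theta. \tag{13}$$

Here $\Gamma$ is invertible, and $\Theta$ and $\Lambda$ have disjoint spectra. By the implicit function theorem, the solutions of (2) near this pair form a manifold with coordinates $\xi=(a,c,e)$. The nearby part of $\mathcal H_{r,b}$ is an open subset of it. Near $([U_*],[W_{\rm o}])$ we use the same construction, exchanging ${\rm e}$ with ${\rm o}$ and $\Gamma$ with $\Gamma^H$.

*2) Linearization.* A state $(U,W)$ in the even chart and its successor $(U_+,W_+)$ in the odd chart satisfy

$$W_{\rm o}^H(I-UU^H-WW^H)U_+=0,\qquad W^HW_+=0,$$
$$Z^H(I-UU^H-WW^H-W_+W_+^H)MW=0 .$$

To first order, the first equation is $W_{\rm o}^HU_+=a$. Using the odd version of (13), the three equations become

$$a=\Gamma^{-H}(a_+\Theta-S_{\rm e}a_+),\qquad c_+=-c^H,\qquad e_+=(\Lambda e-eS_{\rm e})\Gamma^{-1}. \tag{14}$$

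The omitted remainders are smooth in $(\xi,\xi_+)$ and vanish to second order. Their Lipschitz constants are therefore arbitrarily small on small neighborhoods. The step from the odd chart to the even chart is symmetric.

Over two steps, for the columns $a_j$ of $a$ and the rows $e_i$ of $e$, the linear equations are

$$a_j=\Pi(\Theta_{jj})\,a_j'',\qquad c''=c,\qquad e_i''=e_i\,\Gamma^H\Pi(\Lambda_{ii})\Gamma^{-H}. \tag{15}$$

Split $\xi=(\xi^u,\xi^s)$ as follows. The part $\xi^u$ collects the spectral components of $a$ for eigenvalues of modulus less than one in (15), and those of $e$ for eigenvalues of modulus greater than one. It has positive dimension because the cycle is unstable.

Then (15) takes the form $\xi^u=L_1\xi''^u$ and $\xi''^s=L_2\xi^s$. The spectral radius of $L_1$ is less than one and that of $L_2$ is at most one. Choose norms with

$$\|L_1\|\le\alpha<1,\qquad \|L_2\|\le\gamma,\qquad \alpha\gamma<1,$$

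and set $\|\xi\|=\max(\|\xi^u\|,\|\xi^s\|)$.

*3) Trapped states.* We use the cone argument of stable manifold theory [16]. Consider two runs that start in the even chart and alternate forever between two small neighborhoods of the cycle. Let $\eta_k$ be the difference of their coordinates.

By (14) and its odd version, $\|\eta_{k+1}\|\le C(\|\eta_k\|+\|\eta_{k+2}\|)$ for even $k$. Hence, with $\epsilon$ as small as we wish,

$$\begin{aligned}\|\eta_k^u\|&\le\alpha\|\eta_{k+2}^u\|+\epsilon(\|\eta_k\|+\|\eta_{k+2}\|),\\ \|\eta_{k+2}^s\|&\le\gamma\|\eta_k^s\|+\epsilon(\|\eta_k\|+\|\eta_{k+2}\|).\end{aligned}$$

Fix $\epsilon$ so that $\alpha'=(\alpha+\epsilon)/(1-\epsilon)<1$ and $(\gamma+\epsilon)\alpha'+\epsilon<1$.

Suppose that $\|\eta_k^u\|>\|\eta_k^s\|$. The first inequality gives $\|\eta_k\|\le\alpha'\|\eta_{k+2}\|$. The second then gives $\|\eta_{k+2}^s\|<\|\eta_{k+2}\|$, so that $\|\eta_{k+2}^u\|>\|\eta_{k+2}^s\|$. By induction the difference grows without bound, which is impossible.

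Thus $\|\eta_0^u\|\le\|\eta_0^s\|$ for any two such runs. Their initial states lie on the graph of a Lipschitz function of $\xi^s$, which is a null set.

For each $b$, countably many of these products of two neighborhoods cover all unstable cycles. Let $\mathcal Z_b$ be the union of the corresponding null sets, intersected with $\mathcal H_{r,b}$. A run converging to an unstable cycle eventually remains in one of these products, so it visits $\mathcal Z_b$. ∎

### E. Proof of Lemma 5

Dimensions below are real dimensions divided by $\beta$. Let $1\le b\le r$.

*1) Proper pairs.* Call $([U],[W])\in\mathcal H_{r,b}$ *proper* if $W^HMU$ has rank $b$. This means that $[W]$ is the search space at $[U]$. A pair with rank $s<b$ arises from a pair in $\mathcal H_{r,s}$ by adding a $(b-s)$-plane. Such pairs depend on

$$s(n-s)+(b-s)(n-r-b)=b(n-b)-(b-s)(r-s)$$

parameters, so they form a null set.

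*2) One step.* We prove the following claim.

> Given null sets $\mathcal Z_s\subset\mathcal H_{r,s}$, almost every pair in $\mathcal H_{r,b}$ is proper, and either $r+b=n$ or each of its successor states lies in $\mathcal H_{r,s}\setminus\mathcal Z_s$ for some $s\ge1$.

Enlarge $\mathcal Z_s$ to include the improper pairs. Let $\mathcal N_s\subset\mathcal G_{n,s}$ be its projection, which is null by Lemma 1.

For a pair in $\mathcal H_{r,b}$, define:

- $\mathcal K=[U,W]$;
- $[W_+]$, the complement of $\mathcal K$ in $\mathcal K+M\mathcal K$, of dimension $s$;
- $\mathcal L$, the largest invariant subspace in $\mathcal K$, of dimension $t$;
- $t_0=\dim(\mathcal K\cap\ker M)$.

The space $\mathcal K_0=\{x\in\mathcal K:Mx\in\mathcal K\}$ has dimension $r+b-s$. It contains the direct sum of $[U]$ and $\mathcal K\cap\ker M$. Together with obvious dimension bounds, this gives

$$s+t_0\le b,\qquad s\le n-r-b,\qquad r+b-\rho\le t_0\le t. \tag{16}$$

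The pairs with given $(s,t,t_0)$ are covered by a smooth manifold $\mathcal E$ of three successive choices.

1. Choose $\mathcal L$. Since positive eigenvalues are simple, this takes $t_0(n-\rho-t_0)$ parameters.
2. Choose $(\mathcal K\cap\mathcal L^\perp,[W_+])$. This is a pair satisfying (2) for the restriction of $M$ to $\mathcal L^\perp$, with no eigenvector in its first member and with residual of rank $s$. By Lemma 1, this takes $s(n-t-s)$ parameters. For $s=0$ we have $\mathcal K=\mathcal L$ and there is no choice.
3. Choose an $r$-plane $[U]\subset\mathcal K_0$ containing no eigenvector. This takes $r(b-s)$ parameters.

Adding these numbers,

$$b(n-b)-\dim\mathcal E=(b-s-t_0)(n-r-b-s)+s(t-t_0)+t_0(\rho-r-b+t_0). \tag{17}$$

By (16), all three terms are nonnegative. Apart from a null set of pairs, we may therefore assume that all three vanish.

Suppose that $s=0$. The first term gives $r+b=n$ or $t_0=b$. The latter would make the third term $b(\rho-r)>0$. So $r+b=n$, as the claim allows.

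Suppose that $s\ge1$. Then $t=t_0$, so $\mathcal L\subset\ker M$. We show that the points of $\mathcal E$ with $[W_+]\in\mathcal N_s$ form a null set. For $t_0=0$ this follows from Lemma 1.

For $t_0>0$, the third term gives $\dim\ker M-t_0=n-r-b\ge s$. Thus every $s$-plane is orthogonal to some $t_0$-plane in $\ker M$. The connected analytic manifold of orthogonal pairs $(\mathcal L,[W_+])$ therefore maps onto $\mathcal G_{n,s}$. By Sard's theorem and analyticity, this map is a submersion almost everywhere. So for almost every $\mathcal L$, the set $\mathcal N_s$ is null among the $s$-planes of $\mathcal L^\perp$. Lemma 1 in $\mathcal L^\perp$ and Fubini's theorem give the assertion.

Since $\mathcal E$ and $\mathcal H_{r,b}$ have equal dimension, $[W_+]\notin\mathcal N_s$ for almost every pair of this type. Any successor $[U_+]$ has positive Ritz values, so it is orthogonal to $\mathcal L$ and contains no eigenvector. Hence $([U_+],[W_+])\in\mathcal H_{r,s}\setminus\mathcal Z_s$. This pair is proper, so it is the successor state. The claim is proved.

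*3) All steps.* Apply the claim to the given sets, then to the resulting exceptional sets, and so on. The union of the given sets and all these exceptional sets is null. A run starting from a pair outside this union never enters the given sets. It can stop only after a state with $r+b_k=n$, in which case its last iterate is $[U_{\rm opt}]$.

Finally, let $b=\min(r,n-r)$. Since $r<\rho$, almost every $[U_0]$ contains no eigenvector, and it then extends to a pair in $\mathcal H_{r,b}$. This manifold has the same dimension as $\mathcal G_{n,r}$. The starts admitting an exceptional extension therefore form a null set. ∎

### F. Convergence Rate

Consider a run converging to a cycle above the optimum, with the bases of Appendix B. The spectrum of $T$ lies in $[\lambda_n,\lambda_{r+1}]$. Take the columns of $U_k$ to be its Ritz vectors, and let $g_k$ be the $j$-th column of $B_k$.

Write $u_{j,k+1}=U_kx+W_ky$, with Ritz value $\theta\to\lambda_j$. The Ritz equations are

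$$(\theta I-\Theta_k)x=B_k^Hy,\qquad(\theta I-S_k)y=B_kx.$$

The first gives $x_i=O(\|B_k\|\|y\|)$ for $i\ne j$. The second then gives

$$y=x_j(\lambda_jI-S_k)^{-1}g_k+o(\|g_k\|),\qquad |x_j|\le1.$$

By (5), $g_{k+1}=\Gamma_ky$. So $h_k=\|(\lambda_jI-S_k)^{-1/2}g_k\|$ satisfies $h_{k+1}\le(q+o(1))h_k$, where

$$q=\big\|(\lambda_jI-S_{\rm o})^{-1/2}\,\Gamma\,(\lambda_jI-S_{\rm e})^{-1/2}\big\|.$$

Wielandt's inequality [17] states that, if $H$ is Hermitian with spectrum in $[m,L]\subset(0,\infty)$ and $x\perp y$, then

$$|x^HHy|\le\frac{L-m}{L+m}\,(x^HHx)^{1/2}(y^HHy)^{1/2}.$$

Applied to $H=\lambda_jI-T$, it bounds $q$ by the right-hand side of (6). Since $\lambda_j$ is simple, $\sin\angle(u_{j,k},v_j)=O(\|g_k\|)$, and (6) follows. ∎
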